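\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\texttt{ASFP}\xspace}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Online Allocation with Replenishable Budgets:\\ The Minimax Additive Loss at the Optimal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case performance of online allocation with adversarial, possibly non-concave utilities and budgets that are replenished up to a cap. Yang, Li, Islam and Ren proved competitive guarantees for this problem with an additive loss of $O(\sqrt T)$ over $T$ rounds. Their ratio counts at most half of the guaranteed replenishment. We propose \alg (Allocation with Surplus-Funded Pricing), whose ratio counts all of it under every cap, and we show that this ratio is optimal. Our main result is the exact order of the additive loss at the optimal ratio, whenever that ratio is below one. Let $k\ge2$ be the number of windows needed to cover the horizon, where a window is a stretch of time that an offline agent can serve at full rate. The minimax loss of deterministic algorithms is $\Theta(T^{1-k/2})$ if the $k$ windows fit exactly, and $\Theta(T^{1-k/2}(\ln T)^{k/2})$ otherwise. It is thus at most logarithmic, and it tends to zero when $k\ge3$. The result includes the classical case of a fixed budget. Finally, \alg attains the optimal ratio with loss $O(\sqrt T)$ when it knows nothing about the replenishment.
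\end{abstract}

\section{Introduction}

In online allocation, an agent sees one utility function per round and must decide at once how much of each resource to spend on it. Often the resources are refilled along the way and kept in finite storage, as with a battery charged by renewables. When the utilities are adversarial, a guarantee takes the form
\[
\text{online utility}\ \ge\ c\cdot\text{offline optimum}-\text{additive loss}.
\]
One wants first the largest ratio $c$ for which the loss is sublinear in the horizon $T$, and then the smallest loss at that ratio.

Measure each resource $m$ in units of its maximum per-round allocation, and let $\rho_mT$ be its initial budget. Without replenishment, dual mirror descent (DMD) has ratio $1/\alpha=\min_m\rho_m$ and loss $O(\sqrt T)$ \cite{BLM}, and this ratio is optimal \cite{BG}. Yang, Li, Islam and Ren \cite[Theorem~3.1]{YLIR} obtained the same guarantee under arbitrary replenishment and a cap, with an algorithm called \texttt{OACP}. If at least $e_mT^*$ units arrive in every frame of $T^*$ rounds, their \texttt{OACP+} has ratio $\min_m(\rho_m+\Delta\rho_m)$ for an explicit $\Delta\rho_m\le e_m/2$ \cite[Theorem~3.2]{YLIR}. Two gaps remain.

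$\bullet$ \emph{The ratio under a cap.} The gain $\Delta\rho_m$ is limited by the storage. If the cap equals the initial budget, it is at most $\rho_m/6$, however large $e_m$ is. Chiefari, Stradi and Marchesi \cite{CSM} recently obtained a ratio that counts the whole replenishment rate. Their model has no cap, and it guarantees replenishment in every round.

$\bullet$ \emph{The additive loss.} All these guarantees lose order $\sqrt T$. That order is necessary for regret under stochastic inputs \cite{BLM}, but the stochastic lower bound says nothing about the loss at a ratio below one.

\textbf{Contributions.} We close both gaps (see Table~\ref{tab}). The optimal ratio is
\begin{equation}\label{eq:cstar}
c^*=\min\Big\{1,\ \min_m(\rho_m+e_m)\Big\}
\end{equation}
for every cap. If $c^*<1$, the minimax loss at this ratio has order $T^{1-k/2}$ or $T^{1-k/2}(\ln T)^{k/2}$. Both the integer $k\ge2$ and the choice between the two forms are read off a one-line recursion (Definition~\ref{def:depth}). The upper bound is attained by a new deterministic algorithm, \alg (\textbf{Theorem~\ref{thm:upper}}). The lower bound matches it up to a constant factor (\textbf{Theorem~\ref{thm:lower}}).

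In the setting of \cite[Theorem~3.1]{YLIR}, where nothing is assumed about replenishment, we have $k=\lceil\alpha\rceil$. For $\alpha>1$, the term $O(\sqrt T)$ is therefore replaced by
\begin{equation}\label{eq:alpha}
\Theta\big(T^{1-\alpha/2}\big)\ \text{ if $\alpha$ is an integer},\qquad
\Theta\Big(T\big(\tfrac{\ln T}{T}\big)^{\lceil\alpha\rceil/2}\Big)\ \text{ otherwise.}
\end{equation}
This is $\Theta(\ln T)$ for $1<\alpha<2$, it is $\Theta(1)$ for $\alpha=2$, and it vanishes for $\alpha>2$.

These rates use the guaranteed rate $e$ as an input, which \texttt{OACP+} does not need. We also show that \alg reaches $c^*$ with loss $O(\sqrt T)$ knowing neither $e$ nor $T^*$ (\textbf{Theorem~\ref{thm:unknown}}).

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Algorithm}&\textbf{Replenishment}&\textbf{Cap}&\textbf{Ratio}&\textbf{Additive loss}\\
\midrule
DMD \cite{BLM}&none&--&$\min_m\rho_m$&$O(\sqrt T)$\\
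\texttt{OACP} \cite{YLIR}&arbitrary&yes&$\min_m\rho_m$&$O(\sqrt T)$\\
\texttt{OACP+} \cite{YLIR}&every frame&yes&$\le\min_m(\rho_m+e_m/2)$&$O(\sqrt T)$\\
Chiefari et al.\ \cite{CSM}&every round&no&$c^*$&$O(\sqrt T)$\\
\midrule
\alg, $e,T^*$ unknown&every frame, $e\ge0$&yes&$c^*$&$O(\sqrt T)$\\
\alg, $e,T^*$ known&every frame, $e\ge0$&yes&$c^*$&$\Theta(\Psi_T^*)$, optimal\\
\bottomrule
\end{tabular}
\caption{Adversarial guarantees when $c^*<1$, in our normalization. The rate $\Psi^*_T=O(\ln T)$ is defined in \eqref{eq:psistar}. The model of \cite{CSM} is discussed in Section~\ref{sec:related}.}
\label{tab}
\end{table}

\section{Problem Formulation}

We use the model of \cite{YLIR}, scaled so that per-round allocations and utilities are at most one.

\textbf{Notations:} We write $[T]=\{1,\dots,T\}$. An interval of rounds is a set $[n,n']$ of consecutive rounds. For $0\le u\le v\le1$, let $I(u,v)=\{t:uT<t\le vT\}$. For a sequence $z$ and a set $I$ of rounds, $z(I)=\sum_{t\in I}z_t$. Inequalities and minima of vectors are coordinatewise.

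\subsection{Model}

There are $M$ resources and a known horizon $T$. The initial budget is $B_1=\rho T$ and the cap is $B_{\max}=bT$, where $0<\rho_m\le b_m\le\infty$. In round $t$ the agent observes a utility $f_t$ and a potential replenishment $\hat E_t\ge0$. The amount that fits in storage is $E_t=\min\{\hat E_t,B_{\max}-B_t\}$. The agent chooses $x_t\in\mathcal X=[0,1]^M$ with $x_t\le B_t+E_t$, and then $B_{t+1}=B_t+E_t-x_t$.

\begin{assumption}[Utilities]
Each $f_t:\mathcal X\to[0,1]$ has $f_t(0)=0$, and $f_t(x)-\mu^\top x$ attains its maximum on $\mathcal X$ for every $\mu\ge0$. As in \cite{YLIR}, concavity is not assumed.
\end{assumption}

Let $\cZ_{m,t}\subseteq[0,1]^t$ be the set of feasible consumption sequences of resource $m$ in rounds $1,\dots,t$. Unrolling the budget recursion shows that $z\in[0,1]^t$ lies in $\cZ_{m,t}$ if and only if, for all $n\le n'\le t$,
\begin{equation}\label{eq:poly}
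z([n,n'])\le G_{m,n}+\hat E_m([n+1,n']),\qquad
G_{m,n}:=\min\big\{b_mT,\ \rho_mT+\hat E_m([1,n])\big\}.
\end{equation}
Thus $\cZ_{m,t}$ is a polytope, and it is known in round $t$.

\begin{definition}[Minimum replenishment]
For $e\in\mathbb R_+^M$ and an integer $T^*\ge1$, let $\cY(e,T^*)$ be the set of inputs $y=(f_t,\hat E_t)_{t\in[T]}$ such that $\hat E(I)\ge eT^*$ for every frame $I=[(j-1)T^*+1,jT^*]$ contained in $[T]$.
\end{definition}

For $e=0$ this class contains every input. In the unscaled notation of \cite{YLIR}, the ratio \eqref{eq:cstar} is $\min\{1,\min_m(\rho_m+E_{\min,m}/T^*)/\bar x_m\}$, and all our losses are multiplied by $\bar f$.

\subsection{Performance Metrics}

Let $F_T^\pi(y)=\sum_tf_t(x_t)$ be the utility of an online algorithm $\pi$. Let $OPT(y)$ be the offline optimum under the same budget dynamics.

\begin{definition}[Additive loss and asymptotic ratio]
The loss of $\pi$ at ratio $c$ is
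\[
\Loss_T^\pi(c)=\sup_{y\in\cY(e,T^*)}\big(c\cdot OPT(y)-F_T^\pi(y)\big).
\]
The algorithm has asymptotic competitive ratio $c$ if $\Loss^\pi_T(c)=o(T)$.
\end{definition}

The parameters $M,\rho,b,e,T^*$ are fixed as $T\to\infty$, and asymptotic constants may depend on them.

\section{\alg: Allocation with Surplus-Funded Pricing}

We first describe the algorithm, then bound its loss, and then remove the knowledge of $e$ and $T^*$.

\subsection{Competitive Algorithm Design}

Like DMD and \texttt{OACP}, Algorithm~\ref{alg} posts a price for each resource and maximizes utility minus payment. The prices come from two accounts per resource. The \emph{working account} $W$ receives the payment $\mu x$ and is charged $\mu p$, where $p$ is a pacing rate. The price is a small fraction of $W$. The \emph{reserve} $R$ pays into the working account at rate $R/T$.

\begin{algorithm}[t]
\caption{Allocation with Surplus-Funded Pricing (\alg)}\label{alg}
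\begin{algorithmic}[1]
\REQUIRE Target $c\in(0,1]$, frame length $H$, allowances $A_m>0$, profiles $\omega_m$.
\STATE Set $\gamma=\min\{c,\rho_1,\dots,\rho_M\}$ and $W_{m,1}=A_m$. Cut $[T]$ into frames of $H$ rounds.
\FOR{$t=1$ to $T$ (statements involving $m$ apply to every resource)}
\STATE Receive $f_t$ and $\hat E_t$. Set $\mu_{m,t}=\omega_m(W_{m,t})\,W_{m,t}/\sqrt T$.
\STATE Play $x_t\in\arg\max_{x\in\mathcal X}\{f_t(x)-\mu_t^\top x\}$.
\STATE Set $p_{m,t}=c$ if $t\le H$, and otherwise $p_{m,t}=\min\{c,\ \rho_m+\hat E_m(\text{previous frame})/H\}$.
\STATE Solve the linear program $D_{m,t}=\min_{z\in\cZ_{m,t}}\sum_{i\le t}\mu_{m,i}(1-z_i)$.
\STATE Set $R_{m,t}=A_m+\gamma D_{m,t}+\frac1T\sum_{i\le t}W_{m,i}$.
\STATE Set $W_{m,t+1}=W_{m,t}+\mu_{m,t}(x_{m,t}-p_{m,t})+(R_{m,t}-W_{m,t})/T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Key insight.} Pacing at rate $c$ competes with an opponent who may allocate the maximum in every round. The offline optimum cannot do so. The quantity $D_{m,t}$ is the least value, at the posted prices, that any feasible sequence must forgo. The algorithm need not match this value, so it can use the surplus to raise prices and save budget. If little budget is saved nonetheless, then prices must be far above $R/T$. In that case the next stretch that the offline agent cannot serve in full multiplies the reserve by about $\sqrt T$. Utilities are bounded, so this can happen only a few times. We will conclude that the budget never runs out, which is why Algorithm~\ref{alg} has no budget test.

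The profile acts as a step size that depends on the account. We use two profiles:
\[
\text{flat: }\ \omega(w)=\sqrt{\ln T},\qquad
\text{graded: }\ \omega(w)=\Big(1+\min_{j\in\mathbb Z}\big|\ln w-\tfrac j2\ln T\big|\Big)^2 .
\]
The graded profile takes its smallest steps when the account is near a power of $\sqrt T$.

\subsection{Performance Analysis}

Consider one resource that is replenished at a steady rate $r$. An agent who idles until time $uT$ has stored $T\min\{b,\rho+ru\}$. Serving at full rate then drains $1-r$ per round. The following definition counts how many such windows cover the horizon.

\begin{definition}[Depth]\label{def:depth}
Let $\rho>0$, $r\ge0$, $\rho+r\le1$ and $b\ge\rho$ be scalars. Put
\[
\varphi(u)=u+\frac{\min\{b,\rho+ru\}}{1-r},\qquad \tau_0=0,\qquad\tau_{j+1}=\varphi(\tau_j).
\]
The \emph{depth} of $(\rho,r,b)$ is $k=\min\{j:\tau_j\ge1\}$. The triple is \emph{critical} if $\tau_k=1$. Its rate is
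\[
\Psi_T(\rho,r,b)=\begin{cases}T^{1-k/2}&\text{if it is critical,}\\ T^{1-k/2}(\ln T)^{k/2}&\text{otherwise.}\end{cases}
\]
\end{definition}

We always have $k\le\lceil1/\rho\rceil$. If $\rho+r<1$, then $k\ge2$. If $\rho+r=1$, then the triple is critical with $k=1$. Call resource $m$ a \emph{bottleneck} if $\rho_m+e_m=c^*$. For $c^*<1$, set
\begin{equation}\label{eq:psistar}
\Psi_T^*=\max\{\Psi_T(\rho_m,e_m,b_m):m\text{ is a bottleneck}\}.
\end{equation}

Each resource is tuned in one of two ways.
\begin{itemize}
\item The \emph{matched} tuning applies when $\rho_m\le c$. It sets $A_m=a\Psi_T(\rho_m,c-\rho_m,b_m)$ for a large constant $a\ge1$. It uses the graded profile if this triple is critical, and the flat profile otherwise.
\item The \emph{light} tuning uses the flat profile and $A_m=T^{-K}$, where $K=\lceil1/\gamma\rceil$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $c^*<1$. Run \alg with $c=c^*$ and $H=T^*$, using the matched tuning for bottlenecks and the light tuning for the other resources. If the constant $a$ is large enough, then for all large $T$ and all $y\in\cY(e,T^*)$, every budget constraint is met and
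\[
F_T^{\alg}(y)\ \ge\ c^*\cdot OPT(y)-2aM\,\Psi_T^* .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The utility bound follows by summing the account updates, so the work lies in proving feasibility. We show that a violation forces the reserve to grow by a factor of order $\sqrt T/\lambda$ across each window, where $\lambda$ is the average of the profile along the run. This is impossible if the allowance is a large multiple of $\lambda^kT^{1-k/2}$. In the critical case we also show that a violating run keeps $W$ near powers of $\sqrt T$. Then $\lambda=O(1)$ for the graded profile, which removes the logarithm.

The cap does not affect the ratio, but it does affect the loss. For example, take one resource with $\rho=0.2$ and $e=0.5$, so that $c^*=0.7$. Then $\Psi_T^*$ equals $T^{-1/2}(\ln T)^{3/2}$ for $0.2\le b<0.3$, equals $1$ for $b=0.3$, and equals $\ln T$ for $b>0.3$. The loss grows with the storage because the offline windows become longer.

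The proof uses an action only through its utility and its consumption vector. It therefore also applies to the general action sets and consumption functions of \cite{BLM}, with utilities in $[0,1]$, consumption in $[0,1]^M$ and a void action.

\subsection{Extension to Unknown Replenishment}

The pacing rate in Line~5 relies on replenishment that has already been observed. As a result, the matched tuning stays feasible even when the target $c$ is too optimistic.

\begin{theorem}\label{thm:unknown}
Run \alg with the matched tuning for resources with $\rho_m\le c$ and the light tuning for the others. Let $a$ be a large enough constant depending only on $\rho,b,c$. In both cases below, the algorithm is feasible on every input for all large $T$.
\begin{enumerate}
\item[(i)] If $c=1$ and $H=\lfloor\sqrt T\rfloor$, then $\Loss_T^{\alg}(c^*)=O(T^*\sqrt T)$ for every $e$ and $T^*$.
\item[(ii)] If $c<1$ and $H=T^*$, then $\Loss_T^{\alg}(\min\{c,c^*\})=O(\ln T)$ for every $e$.
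\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Part (i) uses less information than \texttt{OACP+}, has the same order of loss, and replaces $\Delta\rho_m$ by $e_m$. Part (ii) uses the same information as \texttt{OACP+}. With $c=0.99$, say, it attains the optimal ratio with logarithmic loss whenever $c^*\le0.99$.

\section{Matching Lower Bounds}

Neither the ratio nor the order of the loss can be improved.

\begin{theorem}\label{thm:lower}
Let $c^*<1$. The following hold already for inputs with $\hat E_t=e$ in every round and $f_t(x)=\theta_tx_m^2$, where $\theta_t\in[0,1]$ and $m$ is a suitable bottleneck.
\begin{enumerate}
\item[(i)] Every deterministic algorithm has $\Loss^\pi_T(c^*)=\Omega(\Psi_T^*)$. An adversary who observes past actions forces this loss on any randomized algorithm with probability one.
\item[(ii)] For every $c'\in(c^*,1]$ and every randomized algorithm, some fixed input $y$ has $c'\cdot OPT(y)-\mathbb E[F_T^\pi(y)]=\Omega(T)$.
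\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The adversary uses $k$ phases of rapidly increasing value, each within one window. It can stop at any time, so the algorithm must spend at rate nearly $c^*$ in every phase. By varying the values adaptively over $h$ rounds, the adversary also forces $\Omega(\sqrt h)$ extra consumption. In the non-critical case the last two windows can be made to overlap. The overlap has room for $\Theta(\ln T)$ such blocks at different scales, and together they force $\Omega(\sqrt{T\ln T})$ extra consumption.

\begin{corollary}
If $c^*<1$, then $\inf_\pi\Loss_T^\pi(c^*)=\Theta(\Psi_T^*)$, where $\pi$ ranges over deterministic online algorithms. For $e=0$ this rate is \eqref{eq:alpha}, both under arbitrary replenishment and for a fixed budget.
\end{corollary}

Indeed, $e=0$ gives $\tau_j=j/\alpha$ for every bottleneck, and the inputs of Theorem~\ref{thm:lower} then have no replenishment.

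The hard utilities are smooth, convex and Lipschitz, so they satisfy the assumptions of \cite{YLIR}. Non-concavity is needed for part (i). If $e=0$ and the utilities are concave, playing $c^*$ times a maximizer of $f_t$ has no loss. We also do not claim part (i) for randomized algorithms against an oblivious adversary.

\section{Related Works}\label{sec:related}

The closest work is \cite{YLIR}, whose two worst-case theorems we strengthen. We do not treat its learning-augmented results. Our use of the previous frame's replenishment follows \texttt{OACP+}. Kang, Liu and Udwani \cite{KLU} also batch replenishment, in order to carry fixed-inventory ratios over to replenished inventories. For fixed budgets, the optimal ratio is due to Balseiro and Gur \cite{BG} for repeated auctions and to Balseiro, Lu and Mirrokni \cite{BLM} for general allocation. The increasing phases in our lower bound follow \cite{BG}, and Theorem~\ref{thm:lower}(ii) adapts their argument to replenishment.

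Bernasconi et al.\ \cite{BCCF} study bandits in which actions can restore resources, and Chiefari et al.\ \cite{CSM} study the corresponding allocation problem. In \cite{CSM}, net consumption is at most $1$, a void action restores at least $\beta$ in every round, and storage is unlimited. They obtain the ratio $(\rho+\beta)/(1+\beta)$ with loss $O(\sqrt T)$, without knowing $\beta$. Taking $1+\beta$ as the maximum gross allocation turns this ratio into $c^*$. The attainability of $c^*$ for $T^*=1$ and no cap should therefore be credited to them. Their guarantee holds against the unconstrained optimum, whereas our smaller losses rely on the offline agent having a budget. The algorithms of \cite{BLM,CSM} also have stochastic regret guarantees, which we do not claim for \alg.

Several ingredients have precedents. Choosing an iterate as a fraction of accumulated wealth is the coin-betting idea of Orabona and P\'al \cite{OP}. Tracking an offline problem on the observed prefix underlies threat-based trading \cite{EFKT} and CR-Pursuit \cite{Lin}. Known horizons with rate limits are studied in \cite{Wang}. These three papers assume a bounded ratio between the largest and smallest marginal values. Lemma~\ref{lem:probe} uses the quadratic potential familiar from balancing games \cite{Spencer}.

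\section{Conclusion}

We determined the optimal asymptotic ratio for online allocation with replenishable, capped budgets. When this ratio is below one, we also determined the exact order of the deterministic minimax loss. It is governed by the number of offline windows that cover the horizon and by whether they fit exactly. Our constants are not uniform in the parameters, and it would be interesting to describe the transition near a critical triple. It also remains open whether the same rates are compatible with optimal regret on stochastic inputs.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze Algorithm~\ref{alg} for any fixed target $c\in(0,1]$ and any $H\le\sqrt T$. Its updates do not involve its own remaining budget. We may therefore run it for all $T$ rounds and prove feasibility afterwards.

The letter $C$ denotes constants that may change from line to line. They depend only on $\rho,b,c$ (and on $e$ in Lemma~\ref{lem:light}). In particular, they do not depend on $a$, $T$, $H$, the input, or the parameter $\varepsilon$ below. The threshold above which $T$ is large may depend on $a$. For large $T$, both tunings satisfy
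\[
T^{-K}\le A_m\le T,\qquad 1\le\omega_m\le\ln^2T\le\sqrt T/4 .
\]
We drop the index $m$ when discussing one resource.

\subsection{Utility and Pacing}

\begin{lemma}\label{lem:utility}
For each resource, $R_t$ is nondecreasing from $R_0:=A$, and $\mu_tx_t\le1$. Also $A/T\le W_t\le3T$ for $t\le T+1$. With $p_{\min}=\min_{m,t}p_{m,t}$,
\[
\sum_tf_t(x_t)\ \ge\ p_{\min}\,OPT(y)-2\sum_mA_m .
\]
\end{lemma}

\begin{proof}
By induction, $W_t>0$ and $R_t\ge A$. Indeed, $\mu_t\le W_t/4$ gives $W_{t+1}\ge(1-\frac14-\frac1T)W_t+R_t/T\ge A/T$. So all prices are positive. A prefix of a feasible sequence is feasible, so $D_t$ and $R_t$ are nondecreasing. Also $0\le D_t\le\sum_{i\le t}\mu_i$.

Let $g_t=f_t(x_t)-\sum_m\mu_{m,t}x_{m,t}$. Comparing with the action $0$ gives $g_t\ge0$. Hence $\mu_{m,t}x_{m,t}\le1$.

Sum Line~8 over rounds $1,\dots,t$. Using $\frac1T\sum_{i\le t}R_i\le R_t$ and Line~7, we get
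\begin{equation}\label{eq:account}
W_{t+1}\le2A+\sum_{i\le t}\mu_i(x_i-p_i)+\gamma D_t .
\end{equation}
Since $p_i\ge\gamma$, the right side is at most $2A+t\le3T$.

Take $t=T$ in \eqref{eq:account}, and use $W_{T+1}>0$ and $\gamma\le p_{\min}$. For every $z\in\cZ_T$ we obtain
\[
\sum_t\mu_tx_t\ge p_{\min}\Big(\sum_t\mu_t-D_T\Big)-2A\ge p_{\min}\sum_t\mu_tz_t-2A .
\]
Now let $x^*$ be any feasible offline solution. Line~4 gives $f_t(x_t^*)\le g_t+\sum_m\mu_{m,t}x^*_{m,t}$. Apply the last display to each coordinate of $x^*$. Since $g_t\ge0$ and $p_{\min}\le1$,
\[
\sum_tf_t(x_t)\ge\sum_tg_t+p_{\min}\sum_{m,t}\mu_{m,t}x^*_{m,t}-2\sum_mA_m\ge p_{\min}\sum_tf_t(x^*_t)-2\sum_mA_m.\qedhere
\]
\end{proof}

From now on fix one resource, and define
\[
\lambda=\frac1T\sum_{t=1}^T\omega(W_t)\in[1,\ln^2T],\qquad \Delta=\lambda\sqrt T,\qquad s_t=\min\Big\{1,\frac{R_t}{T\mu_t}\Big\}>0 .
\]
The next lemma shows that $s_t$ is budget saved by the reserve.

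\begin{lemma}\label{lem:pacing}
For every interval $I$ of rounds, $\sum_{t\in I}(x_t-p_t+s_t)\le C\Delta$.
\end{lemma}

\begin{proof}
Let $\psi(w)=\omega(w)w/\sqrt T$, so that $\mu_t=\psi(W_t)$. Let $\Phi$ be an antiderivative of $1/\psi$ on $(0,\infty)$. Then
\[
\Phi(3T)-\Phi(A/T)=\sqrt T\int_{\ln(A/T)}^{\ln(3T)}\frac{d\ell}{\omega(\exp\ell)} ,
\]
and the range of integration has length at most $(K+3)\ln T$. For the flat profile the right side is at most $C\sqrt{T\ln T}=C\Delta$. For the graded profile, each period of length $\frac12\ln T$ contributes at most $2\int_0^\infty(1+\ell)^{-2}d\ell=2$ to the integral. The right side is then at most $C\sqrt T\le C\Delta$.

Put $\eta_t=\omega(W_t)/\sqrt T\le1/4$ and $\xi_t=x_t-p_t+s_t-W_t/(T\mu_t)$. We have $W_t/(T\mu_t)=1/(\omega(W_t)\sqrt T)\le\eta_t$, so $|\xi_t|\le2$. Line~8 gives $W_{t+1}\ge W_t(1+\eta_t\xi_t)>0$. For both profiles, $\ln\psi(w)$ is a $3$-Lipschitz function of $\ln w$. Hence the integrand below differs from $1$ by at most $C\eta_t$, and
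\[
\Phi(W_{t+1})-\Phi(W_t)\ge\int_0^{\xi_t}\frac{\psi(W_t)}{\psi(W_t(1+\eta_t\zeta))}\,d\zeta\ge x_t-p_t+s_t-C\eta_t .
\]
Sum over $I$. The left side telescopes to at most $C\Delta$, and $\sum_{t=1}^T\eta_t=\Delta$.
\end{proof}

If $x\notin\cZ_T$, then \eqref{eq:poly} fails for some $n_0\le n_1$. With $J=[n_0+1,n_1]$, this gives
\begin{equation}\label{eq:violation}
G_{n_0}+\hat E(J)<x(J)+1,\qquad\text{where } G_{n_0}\ge\rho T .
\end{equation}

\begin{lemma}\label{lem:light}
Suppose that the resource has the light tuning, that $\hat E(I)\ge eH$ for each complete frame $I$ of length $H$, and that $\rho+e>c$. Then $x\in\cZ_T$ for all large $T$.
\end{lemma}

\begin{proof}
Suppose not. We have $\hat E(J)\ge e(|J|-2H)$, and Lemma~\ref{lem:pacing} gives $x(J)\le c|J|+C\Delta$. So \eqref{eq:violation} implies $\rho T+(e-c)|J|\le C\Delta=o(T)$. But the left side is at least $\min\{\rho,\rho+e-c\}\,T$.
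\end{proof}

\subsection{Feasibility of the Matched Tuning}

Let the resource have the matched tuning. Put $r=c-\rho\ge0$, and take $\varphi,\tau_j,k$ from Definition~\ref{def:depth} for $(\rho,r,b)$. Note that $1-r\ge\rho$. The next three lemmas describe a run that violates the budget.

\begin{lemma}\label{lem:structure}
If $x\notin\cZ_T$, then:
\begin{enumerate}
\item[(a)] $\sum_{t=1}^Ts_t\le C\Delta$;
\item[(b)] $x(I)\ge\rho|I|-C\Delta$ for every interval $I$;
\item[(c)] $\sum_{t\in I(u,v)}(1-z_t)\ge(1-r)(v-\varphi(u))T-C\Delta$ for all $0\le u\le v\le1$ and $z\in\cZ_{\lfloor vT\rfloor}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_t=p_t-\rho\in[0,r]$. For every interval $I$,
\begin{equation}\label{eq:lag}
\sum_{t\in I}r_t\le\hat E(I)+2H .
\end{equation}
To see this, bound $r_t$ by $1$ in the first $2H$ rounds of $I$. For each later round, the previous frame lies in $I$, and $r_t$ is at most its average replenishment. Each frame is used by at most $H$ rounds.

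Rewrite \eqref{eq:violation} as
\[
(G_{n_0}-\rho T)+\rho(T-|J|)+s(J)+\sum_{t\in J}(\hat E_t-r_t)+\sum_{t\in J}(p_t-x_t-s_t)<1 .
\]
The first three terms are nonnegative. By \eqref{eq:lag} and Lemma~\ref{lem:pacing}, each of the last two sums is at least $-C\Delta$ over any interval. So all five terms are at most $C\Delta$.

If $I\subseteq J$ is an interval, then $J\setminus I$ consists of at most two intervals. The last two sums are therefore at most $C\Delta$ over $I$ as well. Thus
\[
\hat E(I)\le r|I|+C\Delta\quad\text{and}\quad x(I)\ge\rho|I|-C\Delta\qquad\text{for every interval }I\subseteq J .
\]
At most $C\Delta$ rounds lie outside $J$, so (a) and (b) follow.

For (c), suppose that $I(u,v)\cap J=[n,n']$ is nonempty. Then $1\le n-n_0\le uT+1$, and so
\[
G_n\le\min\{bT,\ G_{n_0}+\hat E([n_0+1,n])\}\le T\min\{b,\rho+ru\}+C\Delta .
\]
Apply \eqref{eq:poly} to $[n,n']$ and add the rounds outside $J$. This gives
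\[
z(I(u,v))\le T\min\{b,\rho+ru\}+r(v-u)T+C\Delta .
\]
The same bound is immediate if the intersection is empty. Subtract it from $|I(u,v)|\ge(v-u)T-1$ to obtain (c).
\end{proof}

Let $\bar R(u)=R_{\lfloor uT\rfloor}$ and $\kappa=k\rho^{-k}$. We write $\varphi^i$ for the $i$-th iterate of $\varphi$.

\begin{lemma}\label{lem:growth}
There is a constant $C_0\ge1$ with the following property. Suppose that $x\notin\cZ_T$, let $\varepsilon\in[T^{-1/4},1]$, and put $\Lambda=C_0\lambda/\varepsilon^2$. Then for $u\ge0$ and $0\le i\le k$,
\begin{align}
\bar R(v)&\ge(\sqrt T/\Lambda)^i\,\bar R(u)&&\text{if }\varphi^i(u)+\kappa\varepsilon\le v\le1,\label{eq:grow}\\
T&\ge(\sqrt T/\Lambda)\,\bar R(1-\varepsilon).\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
We first show that if weights $q_t\in[0,1]$ on $I=I(u,v)$ satisfy $q(I)\ge\rho\varepsilon T-C\Delta$, then
\begin{equation}\label{eq:cs}
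\sum_{t\in I}q_t\mu_t\ge\frac{\varepsilon^2\sqrt T}{C\lambda}\,\bar R(u).
\end{equation}
Let $I'=\{t\in I:s_t<1\}$. By Lemma~\ref{lem:structure}(a), $|I\setminus I'|\le C\Delta$. Since $\Delta\le\sqrt T\ln^2T$ and $\varepsilon T\ge T^{3/4}$, we get $q(I')\ge\rho\varepsilon T/2$ for large $T$. On $I'$ we have $\mu_t=R_t/(Ts_t)\ge\bar R(u)/(Ts_t)$. By Cauchy--Schwarz and Lemma~\ref{lem:structure}(a),
\[
\sum_{t\in I'}\frac{q_t}{s_t}\ge\frac{q(I')^2}{\sum_{t\in I'}q_ts_t}\ge\frac{(\rho\varepsilon T/2)^2}{C\Delta}.
\]
This proves \eqref{eq:cs}.

Take $q_t=x_t$ on $I(1-\varepsilon,1)$, which Lemma~\ref{lem:structure}(b) allows. Since $\sum_t\mu_tx_t\le T$, we obtain \eqref{eq:top} for large enough $C_0$.

Next let $v=\varphi(u)+\varepsilon\le1$, and let $z$ attain $D_{\lfloor vT\rfloor}$. Take $q_t=1-z_t$ on $I(u,v)$, which Lemma~\ref{lem:structure}(c) allows. For large enough $C_0$,
\[
\bar R(v)\ge\gamma D_{\lfloor vT\rfloor}\ge\gamma\sum_{t\in I(u,v)}q_t\mu_t\ge(\sqrt T/\Lambda)\,\bar R(u).
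\]
The map $\varphi$ is increasing and $(1/\rho)$-Lipschitz, and $\varphi(u)>u$. So the iterates of $\varphi+\varepsilon$ started at $u$ increase, and the $i$-th is at most $\varphi^i(u)+\kappa\varepsilon$ for $i\le k$. Applying the last display $i$ times and using the monotonicity of $\bar R$ gives \eqref{eq:grow}.
\end{proof}

Fix the constant $\varepsilon_0=\min\{\rho,1-\tau_{k-1}\}/(2\kappa+2)>0$.

\begin{lemma}\label{lem:critical}
If the triple is critical and $x\notin\cZ_T$, then $\lambda\le C$.
\end{lemma}

\begin{proof}
Here $\tau_k=1$, the profile is graded, and $A\ge T^{1-k/2}$. Let $\varepsilon\in[T^{-1/4},\varepsilon_0]$, and let $\Lambda\ge1$ be as in Lemma~\ref{lem:growth}. For $j\in[k]$ put
\[
u_j=\tau_{j-1}+\kappa\varepsilon,\qquad v_j=\tau_j-(\kappa+1)\varepsilon,\qquad N_j=T^{(j+1-k)/2}.
\]
We have $u_j<v_j$, because $\tau_j-\tau_{j-1}\ge\rho$.

We first locate the reserve. Applying \eqref{eq:grow} from $u=0$ gives $\bar R(u_j)\ge A(\sqrt T/\Lambda)^{j-1}$. Since $\varphi(u)-u$ is nondecreasing, $\varphi^{k-j}(v_j)\le\tau_k-(\kappa+1)\varepsilon=1-(\kappa+1)\varepsilon$. So \eqref{eq:grow} and \eqref{eq:top} give $\bar R(v_j)(\sqrt T/\Lambda)^{k-j+1}\le T$. Together,
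\begin{equation}\label{eq:pin}
N_j\Lambda^{-k}\le\bar R(u_j)\le\bar R(v_j)\le N_j\Lambda^k .
\end{equation}

We next locate the working account. Discard three kinds of rounds:
\begin{itemize}
\item rounds outside all the sets $I(u_j,v_j)$, of which there are at most $C\varepsilon T$;
\item rounds in $I(u_j,v_j)$ with $W_t>\bar R(v_j)/\varepsilon$, of which there are at most $\varepsilon T$ for each $j$, because Line~7 gives $\sum_{t\le v_jT}W_t\le T\bar R(v_j)$;
\item rounds with $s_t>\Delta/(\varepsilon T)$, of which there are at most $C\varepsilon T$ by Lemma~\ref{lem:structure}(a).
\end{itemize}
Let $t\in I(u_j,v_j)$ be a remaining round. Then $s_t\le\Delta/(\varepsilon T)<1$, so $\mu_t\ge\varepsilon R_t/\Delta$. By \eqref{eq:pin},
\[
W_t\le N_j\Lambda^{k+1},\qquad \omega(W_t)W_t=\sqrt T\mu_t\ge\varepsilon R_t/\lambda\ge N_j\Lambda^{-k-1}.
\]
Let $d=|\ln(W_t/N_j)|$. Since $N_j$ is an integer power of $\sqrt T$, we have $\omega(W_t)\le(1+d)^2\le4\exp(d/2)$. If $W_t\ge N_j$, then $d\le(k+1)\ln\Lambda$. Otherwise $4\exp(-d/2)\ge\Lambda^{-k-1}$. In both cases $d\le C(1+\ln\Lambda)$. Hence
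\[
\omega(W_t)\le C\big(1+\ln\lambda+\ln(1/\varepsilon)\big)^2\quad\text{for all but }C\varepsilon T\text{ rounds.}
\]

Apply this to each $\varepsilon=2^{-i}\varepsilon_0$, $i\ge0$, that is at least $T^{-1/4}$. On the at most $CT^{3/4}$ rounds that exceed the last threshold, use $\omega\le\ln^2T$. Averaging over the rounds gives
\[
\lambda\le C\sum_{i\ge0}2^{-i}(1+\ln\lambda+i)^2+CT^{-1/4}\ln^2T\le C(1+\ln\lambda)^2 .
\]
This bounds $\lambda$ by a constant.
\end{proof}

\begin{lemma}\label{lem:matched}
If $a$ is a large enough constant, then the matched tuning gives $x\in\cZ_T$ for all large $T$ and every input.
\end{lemma}

\begin{proof}
Suppose that $x\notin\cZ_T$. Use Lemma~\ref{lem:growth} with $\varepsilon=\varepsilon_0$. Since $\tau_{k-1}+\kappa\varepsilon_0\le1-\varepsilon_0$, inequalities \eqref{eq:grow} and \eqref{eq:top} give $A(\sqrt T/\Lambda)^k\le T$. Thus
\[
A\le C\lambda^kT^{1-k/2}.
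\]
In the non-critical case $\lambda=\sqrt{\ln T}$. In the critical case $\lambda\le C$ by Lemma~\ref{lem:critical}. Either way, $a\Psi_T(\rho,r,b)=A\le C\Psi_T(\rho,r,b)$ with $C$ independent of $a$. This is false for $a>C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a bottleneck we have $c-\rho_m=e_m$, and Lemma~\ref{lem:matched} gives feasibility. For every other resource, Lemma~\ref{lem:light} does. Since $y\in\cY(e,T^*)$ and $H=T^*$, every pacing rate equals $c^*$. Finally, $A_m\le a\Psi_T^*$ for all $m$, so Lemma~\ref{lem:utility} gives the utility bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Feasibility follows from Lemma~\ref{lem:matched} when $\rho_m\le c$, and from Lemma~\ref{lem:light} with $e=0$ when $\rho_m>c$. Neither case restricts the input.

In part (i), each triple $(\rho_m,1-\rho_m,b_m)$ with $\rho_m\le1$ is critical with depth $1$. So $A_m\le a\sqrt T$ for all $m$. A frame of length $H$ contains at least $H/T^*-2$ complete frames of length $T^*$. For $y\in\cY(e,T^*)$ and $H\ge2T^*$, it follows that $p_{\min}\ge c^*(1-2T^*/H)$. Since $OPT(y)\le T$, Lemma~\ref{lem:utility} bounds the loss by $2T^*T/H+2aM\sqrt T$.

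In part (ii), each triple $(\rho_m,c-\rho_m,b_m)$ with $\rho_m\le c$ has depth at least $2$. So $A_m\le a\ln T$ for all $m$ and large $T$. Also $p_{\min}\ge\min\{c,c^*\}$, and Lemma~\ref{lem:utility} applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with the adaptive blocks.

\begin{lemma}\label{lem:probe}
For each $c\in(0,1)$ there is $c_0>0$ with the following property. Given an integer $h\ge16$ and $V>0$, one can choose $\theta_1,\dots,\theta_h\in[V/4,2V]$, each depending only on earlier actions, so that for all $x_1,\dots,x_h\in[0,1]$ some $w\in[V/4,2V]$ satisfies
\[
\sum_{t=1}^h\theta_t(x_t^2-c)\le w\Big(\sum_{t=1}^h(x_t-c)-c_0\sqrt h\Big).
\]
\end{lemma}

\begin{proof}
Let $S_t=\sum_{i\le t}(x_i^2-c)$, with $S_0=0$. Let $\sigma$ be the first $t$ with $|S_t|\ge\sqrt h/2$, or $\sigma=h$ if there is none. For $t\le h+1$ put
\[
\theta_t=V\big(1+S_{\min\{t-1,\sigma\}}/\sqrt h\big),\qquad w=\theta_{h+1}.
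\]
These numbers lie in $[V/4,2V]$, because $\sqrt h/2+1\le3\sqrt h/4$. Summation by parts gives
\[
\sum_{t=1}^h\theta_t(x_t^2-c)=wS_h-\frac V{\sqrt h}\sum_{t\le\sigma}(S_t-S_{t-1})S_t
=wS_h-\frac V{2\sqrt h}\Big(S_\sigma^2+\sum_{t\le\sigma}(x_t^2-c)^2\Big).
\]
Since $V\ge w/2$, this is at most $w\big(\sum_t(x_t-c)-g\big)$, where
\[
g=\sum_{t=1}^h(x_t-x_t^2)+\frac1{4\sqrt h}\Big(S_\sigma^2+\sum_{t\le\sigma}(x_t^2-c)^2\Big).
\]
If $|S_\sigma|\ge\sqrt h/2$, then $g\ge\sqrt h/16$. Otherwise $\sigma=h$, and
\[
g\ge\frac{\sqrt h}4\min_{x\in[0,1]}\{x-x^2+(x^2-c)^2\}.
\]
The minimum is positive because $0<c<1$.
\end{proof}

We call such a sequence a \emph{probing block} with base $V$, weight $w$ and gain $c_0\sqrt h$. A \emph{constant block} has $\theta_t=V$ throughout. Its weight is $V$ and its gain is $0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a bottleneck that attains $\Psi_T^*$ for all large $T$, and drop its index. Let $c=c^*=\rho+e$, and take $\varphi$, $\tau_j$ and $k\ge2$ for $(\rho,e,b)$. Constants $C$ below do not depend on $T$, $\Gamma$ or $\beta$. With $\hat E_t=e$ in every round, each feasible sequence satisfies
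\begin{equation}\label{eq:total}
\sum_{t=1}^Tx_t\le cT .
\end{equation}
Call $I(u,v)$ a \emph{window} if $v\le\varphi(u)$. An offline agent who idles before a window has at least $T\min\{b,\rho+eu\}\ge(1-e)(v-u)T$ available in its first round. Playing $x=1$ lowers the available budget by $1-e$ per round. So this agent can play $x=1$ in all but at most $C$ rounds of the window.

\textbf{Constructions.} For $j\in[k]$, let phase $j$ be the window $I(\tau_{j-1},\min\{\tau_j,1\})$. Given $\Gamma\ge4$, let $V_j=\Gamma^{j-k}/2$ for $j\in[k]$, and let $V_0=0$. In the \emph{plain} construction, phase $j$ is one constant block of value $V_j$. For part (i) we modify it as follows, where $\beta$ is a large constant.

\emph{Critical case.} Take $\Gamma=\beta\sqrt T$, and make phase $k$ a probing block with base $V_k$.

\emph{Non-critical case.} Take $\Gamma=\beta\sqrt{T/\ln T}$. Since $\varphi$ is continuous and $\varphi(\tau_{k-1})>1$, there is a constant $\delta\in(0,\rho/2)$ such that $I(\tau_{k-1}-\delta,1)$ is a window. Let $N=\lfloor(\ln T)/10\rfloor$ and $h=\lfloor\delta T/N\rfloor$. Replace the last $Nh$ rounds of phase $k-1$ by $N$ probing blocks of length $h$, with bases $8^iV_{k-1}$ for $i=1,\dots,N$. These blocks lie both in phase $k-1$ and in the window $I(\tau_{k-1}-\delta,1)$. For large $T$ we have $2\cdot8^N\le\Gamma$.

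In each construction, number the blocks $1,\dots,L$, with weights $w_i$ and gains $g_i$. All values lie in $[0,1]$. The weights satisfy $V_1=w_1\le\dots\le w_L$, and those in phase $j$ are at least $V_j/4$. Every value up to the end of block $i$ is at most $8w_i$.

\textbf{Stopping after a block.} Fix any feasible action sequence. Let $t_i$ be the last round of block $i$, and let $y^i$ be the input with all utilities after round $t_i$ set to zero. Put
\[
\mathcal A=\max_i\Big[c\cdot OPT(y^i)-\sum_{t\le t_i}\theta_tx_t^2\Big]^+,\qquad
P_i=\sum_{t\le t_i}\theta_t(x_t^2-c),\qquad P_0=0 .
\]
Suppose that block $i$ is in phase $j$. Then it lies in a window before which all values are at most $V_{j-1}$. This window is phase $j$ itself, except for $j=k$ in the non-critical construction, where it is $I(\tau_{k-1}-\delta,1)$. Serving that window gives $OPT(y^i)\ge\sum_{t\le t_i}\theta_t-TV_{j-1}-Cw_i$. Therefore
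\begin{equation}\label{eq:prefix}
P_i\ge-\mathcal A-TV_{j-1}-Cw_i .
\end{equation}

By Lemma~\ref{lem:probe}, or by $x_t^2\le x_t$ for a constant block, the sum of $x_t-c$ over block $i$ is at least $g_i+(P_i-P_{i-1})/w_i$. Sum over the blocks, with the convention $1/w_{L+1}=0$:
\begin{equation}\label{eq:abel}
\sum_{t=1}^T(x_t-c)\ge\sum_ig_i+\sum_iP_i\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)
\ge\sum_ig_i-\frac{\mathcal A}{V_1}-\frac{4kT}\Gamma-CL .
\end{equation}
The second inequality uses \eqref{eq:prefix} and the following facts about the coefficients $1/w_i-1/w_{i+1}$. Each lies in $[0,1/w_i]$. They sum to $1/V_1$ in total, and to at most $4/V_j$ over phase $j$.

\textbf{Part (i).} Let $Q=\sqrt T$ in the critical case and $Q=\sqrt{T\ln T}$ otherwise. In both cases $\Gamma=\beta T/Q$ and $L=O(\ln T)$. Also $\sum_ig_i\ge c_1Q$ for a constant $c_1>0$ independent of $\beta$. Choose $\beta=16k/c_1$. For large $T$, inequalities \eqref{eq:total} and \eqref{eq:abel} give
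\[
\mathcal A\ge\frac{c_1}2\,QV_1=\frac{c_1}{4\beta^{k-1}}\,T\Big(\frac QT\Big)^k=\frac{c_1}{4\beta^{k-1}}\,\Psi_T^* .
\]
This holds for every feasible action sequence. An adversary who observes past actions can therefore switch to zero utilities after the first block at which the loss reaches this amount. Against a deterministic algorithm, the resulting input can be fixed in advance.

\textbf{Part (ii).} Use the plain construction with a constant $\Gamma$, so that the inputs $y^1,\dots,y^k$ are fixed. The actions up to round $t_i$ have the same distribution under $y^i$ as under $y^k$. Repeat the derivation of \eqref{eq:abel} with $c'$ in place of $c$, and with $\mathbb E[x_t]$ and $\mathbb E[x_t^2]$ in place of $x_t$ and $x_t^2$. Now $\mathcal A$ is the positive part of the largest expected loss at ratio $c'$ among these inputs. Together with \eqref{eq:total}, this gives
\[
\frac{\mathcal A}{V_1}\ge(c'-c)T-\frac{4kT}\Gamma-Ck .
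\]
Taking $\Gamma=8k/(c'-c)$ yields $\mathcal A=\Omega(T)$.
\end{proof}

\end{document}
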